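# Beyond Free Choice: High-Precision Analysis of Safe Acyclic Stochastic Petri Nets of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a compositional algorithm for stochastic Petri nets that need not be free-choice. For a safe acyclic net $N$ of treewidth $w$, with arbitrary confusion and rates written in binary, it computes the probability of marking a set of places with relative error $2^{-b}$ in deterministic time $(|N|+b)^{O(w)}$. Values of constant policies and expected execution times are obtained with additive error $2^{-b}$ in the same time. The result on probabilities extends to nets with infinite runs that are assembled from modules with small state spaces, provided that boundedly many events are visible across each cut. Neither the approximation nor the exponent can be avoided. Exact probabilities have superpolynomial length already for tree-shaped nets, and the exponent cannot be $o(w)$ under the Exponential Time Hypothesis. For safe acyclic nets of fixed treewidth with unary integer rates and constant policies, the value problem is in $\mathsf P$ and the policy problem is $\mathsf{NP}$-complete.

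## 1 Introduction

A stochastic Petri net [15] describes a Markov chain that can be exponentially larger than the net. One would like to compute its probabilities from the net itself, without enumerating markings or interleavings. For Bayesian networks there is a well-known structural condition under which the corresponding task is feasible: inference takes polynomial time when the treewidth is bounded [14].

Wittbold, Bernemann, Heckel, Heindel and König [24] relate the two models in their work on stochastic decision Petri nets. For safe, acyclic and free-choice nets they prove that the value problem is $\mathsf{PP}$-complete and that the problem of finding a good constant policy is $\mathsf{NP}^{\mathsf{PP}}$-complete. They name the scalable computation of values for highly concurrent nets, even without decisions, as a major open task. They also ask how to drop the free-choice requirement, how to admit infinite runs, and how to compute execution times.

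The obstacle beyond free choice is *confusion*: the competitors of a transition depend on the progress of concurrent parts of the net. The probability of a partially ordered run is then no longer a product of local numbers. It depends on the relative speeds of whole subnets. In fact, no Bayesian network of polynomial size with rational tables reproduces these probabilities exactly, even for nets that are trees (Proposition 6.4).

This paper shows that bounded treewidth nevertheless suffices. For safe acyclic nets of fixed treewidth we compute $b$ significant bits of a reachability probability in time polynomial in $b$ and the size of the net (Theorem 6.2). There is no restriction on confusion, on the number of concurrent transitions or on the sizes of pre- and post-sets. Rates may differ by exponential factors, and the probability may be exponentially small. Direct simulation, by comparison, needs a number of runs that is exponential in $b$ and inversely proportional to the probability.

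We derive this from a theorem about bounded nets with cycles. Its parameter is the *traffic* of a hierarchical decomposition, which counts the events of a run that are visible across a cut. If the traffic is bounded and the modules have polynomially many local states, reachability probabilities can again be computed to $b$ significant bits in polynomial time (Theorems 5.3 and 6.1). We also prove that the linear dependence of the exponent on the treewidth is optimal under the Exponential Time Hypothesis (ETH), even if all rates are $1$ (Theorem 6.5).

The method describes a subnet by a few functions of the waiting times between its visible events. Their closed forms can have exponentially many terms. We show that, however many subnets are composed, they obey a singly exponential bound in a complex sector of inverse polynomial angle. Polynomially many samples therefore determine them to exponential precision.

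Longer proofs are sketched in the main text and given in full in the appendix.

## 2 Preliminaries

For matrices, $\|\cdot\|$ is the maximum absolute row sum. Running times count bit operations.

*Stochastic Petri Nets:* A net $N=(P,T,{}^\bullet(\,),(\,)^\bullet,\Lambda,m_0)$ has places $P$, transitions $T$, pre- and post-sets ${}^\bullet t,t^\bullet\colon P\to\mathbb N_0$, positive rational rates $\Lambda(t)$ and an initial marking $m_0$. We write $|N|$ for the length of its binary encoding.

A transition $t$ is enabled in $m$ if ${}^\bullet t\le m$, and firing it leads to $m-{}^\bullet t+t^\bullet$. In each step an enabled transition is chosen with probability proportional to its rate. The random set $\mathit{pl}$ consists of the places that are marked at some point of the run.

A net is *safe* if all arc multiplicities and all reachable token counts are at most $1$. It is *acyclic* if its arcs form no directed cycle. It is *free-choice* if all multiplicities are at most $1$ and any two pre-sets are equal or disjoint. We discard isolated places and transitions, which are trivial for our questions.

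*Decisions and Values:* Following [24], a decision net also has a set $C\subseteq T$ of controllable transitions and a reward function $R\colon\mathcal P(P)\to\mathbb Q$, which is listed on its support and counted in $|N|$. A constant policy deletes a set $D\subseteq C$ of transitions. Its value is
$$\mathbb V^D=\sum_{Q\in\operatorname{supp}(R)}R(Q)\cdot\mathbb P^D(Q\subseteq \mathit{pl}). \tag{1}$$
The problem $\mathsf{VAL}$ asks whether $\mathbb V^D$ exceeds a given rational threshold. The problem $\mathsf{POL}$ asks whether this holds for some $D\subseteq C$.

*Firing Times:* In the continuous-time semantics every enabled transition $t$ fires with intensity $\Lambda(t)$. The sequence of firings has the distribution described above. The density of observing exactly the firing sequence $t_1\dots t_j$ during $[0,x]$, at times $x_1<\dots<x_j$, is
$$\prod_{i=1}^j\Lambda(t_i)\cdot\exp\Big(-\int_0^x\sum_{t\text{ enabled at time }\xi}\Lambda(t)\,d\xi\Big). \tag{2}$$
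The *execution time* of a finite run is the time of its last firing. Scaling all rates only changes the unit of time. Our algorithms therefore first normalize the rates so that $\sum_t\Lambda(t)=1$. We write $\lambda_{\min}$ for the least normalized rate.

*Treewidth:* The graph of $N$ has vertex set $P\cup T$ and an undirected edge $\{p,t\}$ whenever ${}^\bullet t(p)+t^\bullet(p)>0$. The treewidth $w$ of $N$ is that of its graph.

In time $|N|^{O(w)}$ one can compute a *branch decomposition* of width at most $w+1$ [3, 21]. This is a rooted binary tree whose leaves are the edges of the graph. For each of its subtrees, at most $w+1$ vertices are incident both with an edge inside the subtree and with an edge outside it.

*Stochastic Matrices:* By a theorem of Dmitriev and Dynkin [9], every eigenvalue $\zeta$ of a stochastic matrix of order $j\ge2$ satisfies
$$|\operatorname{Im}\zeta|\le(1-\operatorname{Re}\zeta)\cot(\pi/j). \tag{3}$$

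## 3 Decompositions and traffic

**Example 3.1.** The net $Z_r$ runs $r$ concurrent tasks against a timeout. The places $p_0,\dots,p_{r-1}$ and $c$ are initially marked. Transition $t_i$ has rate $2^i$ and moves the token from $p_i$ to $q_i$. Transition $\mathit{done}$ consumes $q_0,\dots,q_{r-1},c$ and marks $\mathit{goal}$. Transition $\mathit{timeout}$ consumes $c$. Both have rate $1$.

This net is safe and acyclic, and its graph is a tree. It has confusion, since the tasks determine whether $\mathit{timeout}$ has a competitor.

The tasks in this example have $2^r$ joint states, but the rest of the net only needs to know when the last task finishes. The next definitions measure how much one part of a net needs to know about another.

**Definition 3.2.** A *decomposition* of $N$ is a rooted binary tree whose leaves, called *modules*, partition the edges of the graph of $N$. We identify a node $X$ with the union of the modules below it. We write $P_X$ and $T_X$ for the places and transitions incident with $X$. Such a vertex is *inner* if all its edges lie in $X$, and a *boundary* vertex otherwise.

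Each module $L$ comes with a finite list $S_L$ of markings of $P_L$ that contains the restrictions of all reachable markings. For a target set $Q\subseteq P$, the *module size* is
$$s=\max_L\,|S_L|\cdot 2^{|Q\cap P_L|}.$$

We write $n$ for the number of nodes of the tree. When a decomposition is part of the input, it is counted in $|N|$.

The *$X$-guard* of a transition $t$ holds in $m$ if $m(p)\ge{}^\bullet t(p)$ for all edges $\{p,t\}\in X$. For an inner transition of $X$, this says that $t$ is enabled.

**Definition 3.3.** Consider a step $m\to_t m'$. Let $F$ be the set of boundary transitions of $X$ whose $X$-guard has different truth values in $m$ and $m'$. The step is *visible* at $X$ if

- $t$ is a boundary transition of $X$, or
- it changes the token count of a boundary place of $X$, or
- $F\ne\emptyset$.

A visible step is recorded by the letter $(t,F)$, which has size $1+|F|$. The *view* of a firing sequence at $X$ is the word of these letters, and its size is the sum of their sizes. The *traffic* of the sequence is the largest size of its view at any node.

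Invisible steps do not count, so an infinite run can have small traffic.

**Lemma 3.4.** *For a safe acyclic net of treewidth $w$ one can compute, in time $|N|^{O(w)}$, a decomposition with $s\le4$ in which every firing sequence has traffic at most $5(w+1)$.*

*Proof.* Sort a finite firing sequence according to a linear extension of the causal order. The producers of each place now precede its consumers, and the final marking is unchanged. Hence the sorted sequence can be fired. At some point of it, a given place holds its initial tokens together with all tokens it ever receives. By safety, this is at most one token.

So in any run each place is marked during at most one interval, and each transition fires at most once. An $X$-guard holds on an intersection of such intervals and therefore changes at most twice.

Take a branch decomposition of width at most $w+1$, with $S_L=\{0,1\}$ for every module. A boundary place accounts for at most two visible steps. A boundary transition accounts for at most three visible steps and two occurrences in sets $F$. ∎

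**Example 3.5.** In a safe acyclic net, replace any number of output arcs $(t,p)$ by finite state machines that are entered through $t$ and left into $p$. These may contain retry loops, represent phase-type delays, or run forever. Let each machine take the place of its arc in the decomposition of Lemma 3.4. The traffic is still at most $5(w+1)$. For targets $Q$ among the original places, $s$ is linear in the size of the largest machine.

For the next two sections fix a decomposed net with normalized rates, sets $Q\subseteq P$ and $U\subseteq T$, and an integer $k\ge1$. Let $f(x)$ be the probability that at time $x$

- every place of $Q$ has been marked at some point,
- no transition of $U$ is enabled, and
- the firing sequence so far has traffic at most $k$.

Our aim is to approximate $f$.

## 4 Stochastic Petri nets as compositions of kernels

We first give each node a semantics that does not depend on the behaviour of its environment.

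Let $A_X$ consist of $T_X$ and all transitions that change the token count of a place in $P_X$. A *history* of $X$ of duration $x$ is a finite sequence of transitions from $A_X$, with strictly increasing times in $(0,x)$. Adding their effects to $m_0$ gives a sequence of integer vectors on $P_X$, and hence a view at $X$. A history is restricted to a descendant $Y$ by deleting the transitions outside $A_Y$.

A history of $X$ is *valid* if the following conditions hold.

1. For every module $L\subseteq X$, each step of the restriction to $L$ satisfies its $L$-guard and leads to a marking in $S_L$.
2. Its views at $X$ and at all descendants of $X$ have size at most $k$.
3. Every place of $Q\cap P_X$ is marked at some point.
4. No inner transition of $X$ that lies in $U$ is enabled at the end.

The *weight* $W_X(h)$ of a valid history $h$ is expression (2), with both the product and the sum restricted to inner transitions of $X$. All other histories have weight $0$.

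**Definition 4.1.** Let $v=a_1\dots a_r$ be a word of letters of total size at most $k$, and let $g=(g_0,\dots,g_r)$ be positive reals, called *gaps*. Consider the histories of $X$ that have duration $g_0+\dots+g_r$ and view $v$, and whose $i$-th visible step occurs at time $g_0+\dots+g_{i-1}$. The *kernel* $K_X(v;g)$ is their total weight, summed over the transition sequences and integrated over the times of the invisible steps.

The root has no boundary, and its valid histories are exactly the timed firing sequences counted by $f$. So (2) gives
$$f(x)=K_{\mathrm{root}}(\varepsilon;x), \tag{4}$$
where $\varepsilon$ is the empty view.

**Example 4.2.** In $Z_r$ let $Q=\{\mathit{goal}\}$ and $U=\emptyset$, and let $X$ consist of the paths from the places $p_i$ to $\mathit{done}$. The only boundary vertex of $X$ is $\mathit{done}$. We have
$$K_X\big((t_i,\{\mathit{done}\});g_0,g_1\big)=\Lambda(t_i)e^{-\Lambda(t_i)g_0}\prod_{j\ne i}\big(1-e^{-\Lambda(t_j)g_0}\big).$$
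This one function accounts for all interleavings in which task $i$ finishes last.

We will use the following observation:
$$\text{a step by a transition in }A_X\text{ that is not inner in }X\text{ is visible at }X. \tag{5}$$
Indeed, such a transition either is a boundary transition, or lies outside $T_X$ and changes a place of $P_X$. In the second case that place is a boundary place.

**Proposition 4.3.** *For a module $L$ there are explicitly given matrices of order at most $s$ such that*
$$K_L(a_1\dots a_r;g)=\alpha\,e^{g_0G}B_{a_1}e^{g_1G}\cdots B_{a_r}e^{g_rG}\beta .$$
*Here $\alpha$ is a standard unit row vector, $\beta$ is a $0/1$ column vector, and $I+G$ and all $B_a$ are substochastic.*

*Proof.* A *local state* is a marking in $S_L$ together with the set of places of $Q\cap P_L$ marked so far. Consider the steps between local states that are allowed by condition 1.

By (5), invisible steps use inner transitions. Let $G$ contain the rates of the invisible steps, with the total rate of the enabled inner transitions subtracted on the diagonal. Let $B_{(t,F)}$ contain the visible steps with letter $(t,F)$, with entry $\Lambda(t)$ if $t$ is inner and $1$ otherwise. Let $\alpha$ select the initial state, and let $\beta$ test conditions 3 and 4.

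The usual expansion of $e^{xG}$ by the number of jumps sums and integrates the weights of all sequences of invisible steps in an interval of length $x$. This gives the formula. The matrices are substochastic because the rates sum to $1$. ∎

Now let $X$ have children $X_1,X_2$. Call a transition *new* if it is inner in $X$ but in neither child. A new transition is a boundary transition of both children.

A *joint view* is a word $u$ of triples $(t,F_1,F_2)$. Here $t\in A_X$, and $F_i$ is a set of boundary transitions of $X_i$ that is empty if $t\notin A_{X_i}$. The projection $u|_i$ consists of the letters $(t,F_i)$ with $t\in A_{X_i}$. We require both projections to have size at most $k$. Listing the members of all triples encodes $u$ by at most $2k$ symbols from three copies of $T$. So $u$ has length at most $2k$, and there are at most
$$J=(3|T|+1)^{2k}$$
joint views.

Starting from $m_0$, the sets $F_i$ determine the $X_i$-guards of all boundary transitions of $X_i$ along $u$. Hence $u$ determines

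- the view $u|_X$ at $X$;
- the total rate $\gamma_{u,j}\in[0,1]$ of the new transitions that are enabled in the $j$-th gap of $u$;
- a number $c_u\in[0,1]$, which is $0$ if a new transition in $U$ is enabled at the end, and otherwise is the product of the rates of those steps of $u$ that fire new transitions.

Let $y$ be a vector of gaps for $u$. Adding adjacent gaps gives the gaps $y|_i$ of $u|_i$. Put
$$\Phi_u(y)=c_u\,e^{-\sum_j\gamma_{u,j}y_j}\;K_{X_1}(u|_1;y|_1)\;K_{X_2}(u|_2;y|_2). \tag{6}$$

If $u|_X=v$, let $l_j$ be the number of steps of $u$ that lie strictly inside the $j$-th gap of $v$. Write $\Delta_l=\{\theta\in\mathbb R_{\ge0}^{l+1}\mid\sum_i\theta_i=1\}$, with the uniform measure of total mass $1/l!$.

**Proposition 4.4.** *For every view $v$ of length $r$ and size at most $k$,*
$$K_X(v;g)=\sum_{u:\,u|_X=v}\ \prod_{j=0}^r g_j^{\,l_j}\int_{\Delta_{l_0}\times\dots\times\Delta_{l_r}}\Phi_u\big(g_0\theta^{(0)},\dots,g_r\theta^{(r)}\big)\,d\theta. \tag{7}$$

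*Proof (Sketch).* Fix the steps that are visible at one of the children, together with their times. The remaining steps of the two children can then be chosen independently, and the weight factorizes as in (6). Finally we integrate over the times of the steps that are no longer visible at $X$. ∎

## 5 An algorithm for nets of bounded traffic

Evaluating (7) symbolically can produce exponentially many terms, as expanding the product in Example 4.2 shows. A uniform time grid that resolves all rates has exponentially many points. We instead interpolate on a geometric grid.

The variables must be the gaps rather than absolute times. A fast transition that follows a slow one creates a narrow peak whose position is unknown in absolute time. In terms of gaps, the peak is always at $0$.

Fix a power of two $H\ge1$. Consider the convex cone
$$\Omega=\{z\in\mathbb C\mid s\,|\operatorname{Im}z|\le\operatorname{Re}z\}.$$
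For a complex vector $z$ define
$$\nu(z)=\sum_j\Big(\operatorname{dist}(z_j,\Omega)+\frac{|z_j|}{H}\Big).$$
Let $M_0=J\,(4H)^{s(2k+1)}$. We call a function of at most $2k+1$ variables *tame* if it extends to an entire function of modulus at most $\big(M_0e^{2\nu(z)}\big)^n$.

**Proposition 5.1.** *All kernels $K_X(v;\cdot)$ and all functions $\Phi_u$ are tame.*

*Proof (Sketch).* For a module, (3) shows that $zG$ has no eigenvalue with positive real part when $z\in\Omega$. So $e^{zG}$ grows only polynomially on $\Omega$. Formula (7) cuts gaps in positive real proportions, which preserves $\nu$, and adds gaps, which does not increase $\nu$. Thus the same cone works at every node, although the number of states of a node can be exponential. ∎

Divide $[0,H]$ into *cells* as follows. The first cell is $[0,1]$, and each interval $[2^j,2^{j+1}]\subseteq[1,H]$ is cut into $2s$ equal cells. Given $d+1$ sample points in each cell, we interpolate on every product of cells by a polynomial of degree at most $d$ in each variable. A common endpoint of two cells is assigned to the left one. Put
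$$M=(3^{4k+6}M_0)^n,\qquad \Gamma=(4d+4)^{2k+1}.$$

**Lemma 5.2.** *For every $d\ge1$, rational sample points with the following property can be computed in time polynomial in $d$, $s$ and $\log H$. Let $H'$ be a power of two with $1\le H'\le H$. Suppose that the values of a tame function at the grid points of $[0,H']^r$ are given with error at most $\eta$. Then their interpolant differs from the function by at most $\Gamma(M2^{-d}+\eta)$ on $[0,H']^r$.*

*Proof (Sketch).* A tame function is bounded by $M$ on a disc around each cell whose diameter is twice the length of the cell. Its Taylor series therefore converges geometrically on the cell. Rounded Chebyshev points make the interpolation stable. ∎

We can now describe the algorithm. Let $\tau\ge1$ be a power of two, and let $\kappa$ be the least power of two with $\kappa\ge2k+1$. Put $H_X=\tau\kappa^{\operatorname{depth}(X)}$ and $H=\tau\kappa^n$.

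For every node $X$ and every view $v$ of size at most $k$, we store a table of approximate values of $K_X(v;\cdot)$ at the grid points with coordinates in $[0,H_X]$. Let $\tilde K_X(v;\cdot)$ be the interpolant of this table. For a module, the table is computed from Proposition 4.3 with error at most $2^{-d}$. The other nodes are processed bottom-up.

1. For each joint view $u$, evaluate (6) at the grid points with coordinates in $[0,H_X]$. Use $\tilde K_{X_i}$ in place of $K_{X_i}$, and allow an arithmetic error of $2^{-d}$.
2. Form the interpolant $\tilde\Phi_u$ of these values.
3. Evaluate (7) exactly at the grid points, using $\tilde\Phi_u$ in place of $\Phi_u$. Round the results to multiples of $2^{-d}$.

Step 1 is well defined, since a gap of a child is a sum of at most $2k+1$ gaps of $u$ and is therefore at most $H_{X_i}$. The output is $\tilde K_{\mathrm{root}}(\varepsilon;\cdot)$.

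**Theorem 5.3.** *Let a decomposed net with normalized rates be given, together with $Q$, $U$, integers $k,b\ge1$ and a power of two $\tau\ge1$. One can compute a rational piecewise polynomial that differs from $f$ by at most $2^{-b}$ on $[0,\tau]$ in deterministic time*
$$(|N|+s+k+b+\log\tau)^{O(k)}.$$

*Proof (Sketch).* Each node amplifies the error by a factor whose logarithm is polynomial in $|N|$, $s$, $k$ and $\log\tau$, plus $O(k\log d)$. The errors being amplified are proportional to $2^{-d}$. Hence a polynomial degree $d$ suffices, and every table has polynomially many points in each of its $O(k)$ coordinates. ∎

The theorem does not assume that all runs have small traffic. A second call with $Q=U=\emptyset$ gives the probability that the traffic exceeds $k$ by time $x$. Together, the two calls give certified lower and upper bounds on time-bounded reachability in any decomposed net.

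## 6 Complexity analysis for specific classes of nets

### 6.1 Complexity of nets with bounded traffic

We first remove the time bound. The nets may have cycles and infinite runs.

**Theorem 6.1.** *Let a decomposed net, a target $Q$ and integers $k,b\ge1$ be given. Suppose that every firing sequence has traffic at most $k$. Then $\mathbb P(Q\subseteq\mathit{pl})$ can be computed with relative error at most $2^{-b}$ in deterministic time $(|N|+s+k+b)^{O(k)}$.*

*Proof (Sketch).* If the target can still be reached, then deleting loops inside modules shows that it can be reached in polynomially many steps. So a singly exponential horizon suffices, and a positive probability is at least singly exponentially small. Theorem 5.3 pays only for the logarithms of these quantities. ∎

Deleting transitions does not increase the traffic. So by (1), values of constant policies can be computed with additive error $2^{-b}$ within the same bound, where $s$ is maximized over $Q\in\operatorname{supp}(R)$.

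### 6.2 Complexity of safe and acyclic nets

**Theorem 6.2.** *Let $N$ be a safe acyclic decision net of treewidth $w$ with rates in binary. For any constant policy, the following can be computed in deterministic time $(|N|+b)^{O(w)}$:*

1. *the probability $\mathbb P(Q\subseteq\mathit{pl})$ for a given $Q$, with relative error at most $2^{-b}$;*
2. *the value of the policy, with additive error at most $2^{-b}$;*
3. *the expected execution time, with additive error at most $2^{-b}$.*

*Proof.* Delete the deactivated transitions and apply Lemma 3.4, with $k=5(w+1)$. Item 1 is Theorem 6.1, and item 2 follows by (1).

For item 3 take $Q=\emptyset$ and $U=T$. Then $f$ is the distribution function of the execution time, whose expectation is $\int_0^\infty(1-f(x))\,dx$. A run has at most $|T|$ steps, and each waiting time has rate at least $\lambda_{\min}$. Hence
$$1-f(x)\le|T|\,e^{-\lambda_{\min}x/|T|}.$$
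So the integral beyond $\tau$ is at most $2^{-b-1}$ for some $\tau$ with $\log\tau$ polynomial in $|N|+b$. Apply Theorem 5.3 with error $2^{-b-1}/\tau$ and integrate its output exactly. Undoing the normalization of the rates costs polynomially many further bits of precision. ∎

Since the error in item 1 is relative, it also yields conditional probabilities $\mathbb P(Q\subseteq\mathit{pl}\mid Q'\subseteq\mathit{pl})$ for any evidence of positive probability.

**Corollary 6.3.** *Fix $w\ge1$, and consider safe acyclic decision nets of treewidth at most $w$ whose rates are integers written in unary. Values of constant policies can be computed exactly in polynomial time. In particular, $\mathsf{VAL}$ is in $\mathsf P$ and $\mathsf{POL}$ is $\mathsf{NP}$-complete.*

*Proof.* Let $\sigma$ be the sum of the given rates. Every step probability has denominator at most $\sigma$, and a run has at most $|T|$ steps. So $\mathbb P^D(Q\subseteq\mathit{pl})$ is a multiple of $(\sigma!)^{-|T|}$. It can be recovered by rounding an approximation with polynomially many bits. Guessing $D$ places $\mathsf{POL}$ in $\mathsf{NP}$.

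For hardness we use the reduction from 3-SAT in [24]. Each variable gets its own controllable transition of rate $1$, with a marked input place and an output place. The number of satisfied clauses is a multilinear polynomial of degree at most $3$ in the indicators of the output places, and its coefficients define $R$. This net has treewidth $1$. ∎

### 6.3 Lower bounds

With binary rates, the exact answer can be too long to write down.

**Proposition 6.4.** *The tree-shaped net $Z_r$ has size $O(r^2)$, but the reduced denominator of $\mathbb P(\mathit{goal}\in\mathit{pl})$ has $\Omega(2^r)$ bits. Every Bayesian network with rational tables that has an event of this probability has bit size $\Omega(2^r)$.*

*Proof.* All tasks must finish before the timeout, after which $\mathit{done}$ wins with probability $1/2$. Hence the probability is
$$\frac12\int_0^\infty e^{-x}\prod_{i=0}^{r-1}\big(1-e^{-2^ix}\big)\,dx=\frac12\sum_{j=1}^{2^r}\frac{\epsilon_j}{j}$$
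with signs $\epsilon_j\in\{-1,1\}$. For $r\ge2$, a prime in $(2^{r-1},2^r]$ divides exactly one of the numbers $j$. It therefore divides the reduced denominator. By the prime number theorem, the product of these primes has $\Omega(2^r)$ bits.

In a Bayesian network, the denominator of the probability of any event divides the product of the denominators of all table entries. ∎

Inference in binary Bayesian networks is fixed-parameter tractable in the treewidth [14]. For nets with confusion this is unlikely, because the firing time of a single transition can carry a large amount of information.

**Theorem 6.5.** *For safe acyclic nets with all rates equal to $1$ and no controllable transitions, $\mathsf{VAL}$ is $\mathsf{W}[1]$-hard when parameterized by treewidth. Unless ETH fails, it cannot be solved in time $\varphi(w)\,|N|^{o(w)}$ for any computable function $\varphi$.*

*Proof (Sketch).* We reduce from the problem of finding a clique of size $c$. Each of $c$ senders chooses a random vertex and encodes it in the firing time of one transition. Receivers decode this time with private clocks and check adjacency. Deleting the $c$ sending transitions leaves a graph of constant treewidth. ∎

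The reduction only needs the value to $O(|N|)$ bits. So the lower bound also applies to the approximation task of Theorem 6.2.

## 7 Conclusion

Once the times between visible events are part of the interface of a subnet, the race semantics becomes compositional. Under bounded traffic and small modules, these interfaces have accurate descriptions of polynomial size. For safe acyclic nets of bounded treewidth this gives a polynomial-time method for values and execution times that needs no free-choice assumption, as asked for in [24]. Infinite runs are covered when their unbounded part stays inside modules. We have not optimized the degree of the polynomials, and we make no claim about practical running times.

*Related Work:* Branching cells [1] and the constructions of Bruni, Melgratti and Montanari [6, 7] reconcile probability with confusion by localizing choices. As noted in [24], the resulting semantics differs from the race semantics of stochastic nets, which we keep. Bouillard, Haar and Rosario [5] study the race semantics on unfoldings through the firing times of events. For sound free-choice workflow nets, expected cumulative rewards can be computed in polynomial time [11], whereas expected execution times under fixed durations are $\#\mathsf P$-hard [16].

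The closest algorithmic result that we know is due to Ando [2]. He integrates along a tree decomposition to obtain the distribution of the longest path in a directed acyclic graph with random edge lengths. For bounded treewidth he gives an exact polynomial-time algorithm when all lengths are exponential with rate $1$, and an approximation scheme polynomial in $1/\varepsilon$ for uniform lengths. He also gives a Taylor method with the deadline and the error as parameters. Formula (7) rests on the same idea of eliminating time variables. His model has no conflicts or cycles, and his exact method relies on the small number of distinct exponents, which is lost with binary rates. Event times also serve as the variables of Bayesian networks for dynamic fault trees [4].

Counting linear extensions likewise has a polynomial algorithm for fixed treewidth [13] and is $\mathsf W[1]$-hard in that parameter [10]. Peterseim and Lopuhaä-Zwakenberg [17] compute probabilities of discrete probabilistic programs to a given number of digits under a treewidth bound. Their interfaces take finitely many values. Stochastic automata networks [18] and tensor methods for them [22] also avoid an explicit global generator, but we know of no guarantee for them comparable to Theorem 5.3.

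Bounding the traffic is similar in spirit to context-bounded model checking [19]. Geometric meshes with polynomials of high degree are a classical tool for functions analytic in a sector, for example in the time discretization of parabolic equations [23]. What makes them applicable here is Proposition 5.1, which shows that the sector survives composition.

*Future Work:* For binary rates and fixed treewidth, we do not know whether exact comparison with a threshold is in $\mathsf P$. Proposition 6.4 only excludes writing out the exact value. It would also be useful to treat loops whose bodies are large concurrent subnets, since these can have unbounded traffic. Finally, a policy that depends on the whole marking couples all modules, and our method does not apply to such policies.

## A Proofs for Section 4

**Proof of Proposition 4.4.** Write $A_i=A_{X_i}$, so that $A_X=A_1\cup A_2$.

*Shared steps are visible at both children.* Let $t\in A_1\cap A_2$. By symmetry it suffices to show that a step by $t$ is visible at $X_1$. If $t$ is not inner in $X_1$, this is (5). Otherwise $t\notin T_{X_2}$, so $t$ changes a place $p\in P_{X_2}$. The edge $\{p,t\}$ lies in $X_1$, so $p$ is a boundary place of $X_1$ and the step is visible.

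*Steps visible at $X$ are visible at a child.* A boundary vertex of $X$ is a boundary vertex of each child with which it is incident. The $X$-guard of a transition is the conjunction of its $X_1$-guard and its $X_2$-guard. So each of the three reasons for visibility at $X$ implies visibility at a child.

Record each step of a valid history $h$ of $X$ that is visible at some child by its triple $(t,F_1,F_2)$. By the first observation, a recorded step is visible at $X_i$ exactly if $t\in A_i$. We thus obtain a joint view $u$ such that the restriction $h_i$ of $h$ to $X_i$ has view $u|_i$. By the second observation, $h$ has view $u|_X$ at $X$.

*Merging histories.* Fix a joint view $u$ with $u|_X=v$, and fix its gaps $y$. Let $h_1,h_2$ be histories of the children with views $u|_i$ and gaps $y|_i$. Their steps from $A_1\cap A_2$ are all prescribed by $u$ and $y$, so they agree on these steps. The invisible steps of $h_1$ use $A_1\setminus A_2$ and do not affect $P_{X_2}$. The symmetric statement holds for $h_2$.

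Outside the null set where two distinct steps have the same time, sorting by time therefore merges $h_1$ and $h_2$ into a unique history $h$ of $X$ with these restrictions. This operation is inverse to restriction. It only permutes time coordinates, so it preserves measure.

*Weights.* The inner transitions of $X$ are the disjoint union of those of $X_1$, those of $X_2$, and the new ones. The view $v$ has size at most $k$. So $h$ is valid exactly if $h_1$ and $h_2$ are valid and no new transition in $U$ is enabled at the end.

All firings of new transitions, and all changes of their guards, are recorded in $u$. Splitting the product and the sum in (2) gives
$$W_X(h)=c_u\,e^{-\sum_j\gamma_{u,j}y_j}\,W_{X_1}(h_1)\,W_{X_2}(h_2).$$
All weights are nonnegative. By Tonelli's theorem, the total weight of the histories with joint view $u$ and gaps $y$ is $\Phi_u(y)$.

It remains to sum over $u$ and to integrate over the $l_j$ ordered times inside each gap $g_j$. The $l_j+1$ resulting parts of this gap have the form $g_j\theta^{(j)}$ with $\theta^{(j)}\in\Delta_{l_j}$, and the Jacobian is $g_j^{l_j}$. This gives (7). ∎

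## B Proofs for Section 5

**Proof of Proposition 5.1.** Since $\Omega$ is a closed convex cone, the function $z\mapsto\operatorname{dist}(z,\Omega)+|z|/H$ is subadditive and positively homogeneous. Hence adding coordinates of a vector does not increase $\nu$. Replacing a coordinate $z$ by the coordinates of $z\theta$, with $\theta\in\Delta_l$, preserves $\nu$.

Let $n_X$ be the number of nodes in the subtree of $X$. We prove by induction that $K_X(v;\cdot)$ has an entire extension with
$$|K_X(v;z)|\le\big(M_0e^{2\nu(z)}\big)^{n_X}. \tag{8}$$

*Modules.* The formula of Proposition 4.3 is entire. Adding a sink turns $I+G$ into a stochastic matrix of order at most $s+1$. We have $\cot(\pi/(s+1))\le(s+1)/\pi\le s$. So by (3), each eigenvalue $\mu$ of $G$ satisfies $|\operatorname{Im}\mu|\le-s\operatorname{Re}\mu$. For $z'\in\Omega$ this gives
$$\operatorname{Re}(\mu z')\le\operatorname{Re}\mu\,\operatorname{Re}z'+|\operatorname{Im}\mu|\,|\operatorname{Im}z'|\le0.$$

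Let $z\in\mathbb C$, and let $z'$ be its nearest point in $\Omega$. Then $|z'|\le|z|$. Let $\mu_1,\dots,\mu_{s'}$, with $s'\le s$, be the eigenvalues of $z'G$, listed with multiplicity. Newton's form of the Hermite interpolation formula for matrix functions [12] reads
$$e^{z'G}=\sum_{j=0}^{s'-1}\exp[\mu_1,\dots,\mu_{j+1}]\prod_{i=1}^j(z'G-\mu_iI).$$
By the Hermite–Genocchi formula, the divided difference $\exp[\mu_1,\dots,\mu_{j+1}]$ equals $\int_{\Delta_j}\exp(\sum_i\theta_i\mu_i)\,d\theta$. Its modulus is at most $1/j!$, because all $\mu_i$ have nonpositive real part.

Since $\|G\|\le2$, each factor of the product has norm at most $4|z|$. Thus
$$\|e^{z'G}\|\le\sum_{j<s}\frac{(4|z|)^j}{j!}\le(4H)^se^{|z|/H}.$$
Together with $\|e^{(z-z')G}\|\le e^{2\operatorname{dist}(z,\Omega)}$, this gives $\|e^{zG}\|\le(4H)^se^{2\nu(z)}$.

The formula of Proposition 4.3 has at most $k+1$ exponential factors, and its other factors have norm at most $1$. This proves (8) for modules.

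*Other nodes.* By induction, (6) is entire. Since $\Omega$ lies in the right half-plane and $0\le\gamma_{u,j}\le1$, the exponential factor in (6) has modulus at most $e^{\nu(y)}$. Also $\nu(y|_i)\le\nu(y)$ and $n_{X_1}+n_{X_2}=n_X-1$. Hence
$$|\Phi_u(y)|\le e^{\nu(y)}\big(M_0e^{2\nu(y)}\big)^{n_X-1}.$$
In particular $\Phi_u$ is tame.

The right-hand side of (7) is entire in $g$, since it integrates entire functions over compact sets. Every argument $y$ of $\Phi_u$ in it satisfies $\nu(y)=\nu(g)$. As $\sum_jl_j\le2k$, we have
$$\prod_j\frac{|g_j|^{l_j}}{l_j!}\le H^{2k}e^{\nu(g)}.$$
There are at most $J$ summands, and $JH^{2k}\le M_0$. This proves (8). ∎

**Proof of Lemma 5.2.** *Sample points.* Interpolation at the $d+1$ Chebyshev points of $[-1,1]$ has norm at most $1+\frac2\pi\ln(d+1)\le d+1$ with respect to the maximum norm. Markov's inequality states that $\max|q'|\le d^2\max|q|$ on $[-1,1]$ for polynomials $q$ of degree at most $d$. See [20] for both facts.

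Move each Chebyshev point by at most $1/(2d^2(d+1))$ to a rational point $\xi_i\in(-1,1)$. Then every such $q$ satisfies
$$\max|q|\le(d+1)\max_i|q(\xi_i)|+\tfrac12\max|q|.$$
So the $\xi_i$ are distinct, and interpolation at them has norm at most $\omega=2(d+1)$. Map these points affinely into each cell.

*One variable.* Consider a cell with centre $c$ and length $h$, and the disc $|z-c|\le h$.

For the first cell, $\operatorname{dist}(z,\Omega)\le1$ and $|z|\le3/2$ on this disc. For every other cell we have $c\ge2sh$. Then $\operatorname{Re}z\ge(2s-1)h\ge s|\operatorname{Im}z|$, so $z\in\Omega$, and $|z|\le2H$. In both cases $\nu(z)\le3$.

Let $\psi$ be tame. If one argument lies in such a disc and all others lie in $[0,H]$, then $\nu\le2k+3$ and hence $|\psi|\le M$. By Cauchy's estimate, the Taylor polynomial of degree $d$ in that argument has error at most $\sum_{j>d}M2^{-j}=M2^{-d}$ on the cell.

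Let $\mathcal I_j$ denote interpolation in the $j$-th variable. It reproduces polynomials of degree at most $d$ on each cell. Therefore
$$|\psi-\mathcal I_j\psi|\le(1+\omega)M2^{-d}.$$

*Several variables.* We have
$$\psi-\mathcal I_1\cdots\mathcal I_r\psi=\sum_{j=1}^r\mathcal I_1\cdots\mathcal I_{j-1}(\psi-\mathcal I_j\psi).$$
The modulus of this sum is at most $r\omega^{r-1}(1+\omega)M2^{-d}\le(2\omega)^rM2^{-d}$. Errors in the data contribute at most $\omega^r\eta$. Finally $(2\omega)^r\le\Gamma$, since $r\le2k+1$. ∎

**Proof of Theorem 5.3.** *Choice of the degree.* Put $\Theta=12M_0M\Gamma^2$. Let $d\ge1$ be the least integer with $\Theta^n2^{-d}\le2^{-b}$. The number $\log(M_0M)$ is polynomial in $|N|+s+k+\log\tau$ and does not depend on $d$. Moreover $\log\Gamma=O(k\log(d+1))$. So $d$ exists and is bounded by a fixed polynomial in $|N|+s+k+b+\log\tau$.

*Error.* Let $E_X$ be the supremum of $|\tilde K_X-K_X|$ over all views of size at most $k$ and all gaps in $[0,H_X]$. We prove by induction that
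$$E_X\le\Theta^{n_X}2^{-d}.$$
In particular $E_X\le1$.

For a module, Proposition 5.1 and Lemma 5.2 give $E_X\le\Gamma(M+1)2^{-d}\le\Theta2^{-d}$.

For any other node put $\delta=E_{X_1}+E_{X_2}+2^{-d}$. On the real arguments used, the kernels are bounded by $M$ and the other factors of (6) are bounded by $1$. So the values computed in step 1 have error at most $2M(E_{X_1}+E_{X_2})+2^{-d}$. Lemma 5.2, applied to the tame function $\Phi_u$, gives
$$|\tilde\Phi_u-\Phi_u|\le2M\Gamma\delta.$$

If all $g_j\le H_X$, then all arguments of $\Phi_u$ in (7) lie in $[0,H_X]$. So the table computed in step 3 has error at most
$$JH^{2k}\cdot2M\Gamma\delta+2^{-d}\le3M_0M\Gamma\delta.$$
Applying Lemma 5.2 to the tame function $K_X(v;\cdot)$ gives
$$E_X\le4M_0M\Gamma^2\delta=\Theta\delta/3.$$
Each of the three summands of $\delta$ is at most $\Theta^{n_X-1}2^{-d}$, which completes the induction. Note that Lemma 5.2 was applied only to the exact functions. No smoothness of the approximations is needed.

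By (4), the output is within $2^{-b}$ of $f$ on $(0,\tau]$, and by continuity also at $0$.

*Time.* Each coordinate has at most $(1+2s\log_2H)(d+1)$ sample points, and there are at most $2k+1$ coordinates. Each node has at most $J$ views and at most $J$ joint views. Table entries have modulus at most $M+1$ and $d$ fractional bits.

To compute $e^{xG}$ for $0\le x\le H$, approximate $e^{xG/H}$ by its Taylor series and square $\log_2H$ times. The exact powers are substochastic, so each squaring at most triples an error below $1$, apart from rounding. Hence polynomially many bits of working precision suffice. The scalar exponentials in (6) are computed in the same way.

In step 3, $\tilde\Phi_u$ is a linear combination of products of univariate basis functions. Each basis function is a polynomial on one cell and zero elsewhere. For such a product, the corresponding term of (7) is a product of iterated convolutions, evaluated at the rational points $g_j$. If $l_j=0$, the $j$-th factor is a plain evaluation.

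Up to its values at the endpoints of its cell, each basis function is a rational combination of $2(d+1)$ truncated powers $(x-a)_+^i/i!$. These satisfy
$$\frac{(x-a)_+^i}{i!}*\frac{(x-a')_+^j}{j!}=\frac{(x-a-a')_+^{i+j+1}}{(i+j+1)!}.$$
So each product is integrated exactly by summing at most $(2d+2)^{2k+1}$ rational terms of polynomial length. Multiplying these counts gives the stated time bound. ∎

## C Proofs for Section 6

**Proof of Theorem 6.1.** Take $U=\emptyset$. By the assumption on the traffic, $f(x)$ is the probability that all places of $Q$ have been marked by time $x$. It increases to $p^*=\mathbb P(Q\subseteq\mathit{pl})$.

*Short continuations.* Suppose that a firing sequence can be continued so that all places of $Q$ have been marked. Take a shortest such continuation. At most $nk$ of its steps are visible at some module. They separate at most $nk+1$ segments of steps that are invisible at every module.

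A step in such a segment fires an inner transition of one module $L$ and changes only inner places of $L$. So it does not affect the local state of any other module. Suppose that $L$ made at least $s$ steps in one segment. Then a local state of $L$ would repeat. Deleting the steps of $L$ between the two occurrences would leave a firing sequence with the same final marking and the same visited places of $Q$. This contradicts minimality.

The continuation therefore has length at most $\ell=(nk+1)(ns+1)$.

*The horizon.* The rates sum to $1$. So an enabled transition fires next, and within one unit of time, with probability at least $\lambda_{\min}/3$. Whenever the target can still be reached, it is thus reached within the next $\ell$ time units with probability at least
$$\rho=(\lambda_{\min}/3)^\ell.$$
It follows that $p^*=0$ or $p^*\ge\rho$.

A run that first reaches the target after time $j\ell$ can still reach it at each of the times $0,\ell,\dots,(j-1)\ell$, and fails to do so in each of the following intervals of length $\ell$. By the Markov property,
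$$0\le p^*-f(j\ell)\le(1-\rho)^j.$$

*The computation.* Put $\eta=\rho2^{-b-2}$. Let $\tau$ be the least power of two with $\tau\ge\ell\lceil\rho^{-1}\rceil\lceil\log_2(1/\eta)\rceil$. Then $p^*-f(\tau)\le\eta$. Both $\log\tau$ and $\log(1/\eta)$ are polynomial in $|N|+s+k+b$.

Use Theorem 5.3 to compute $f(\tau)$ with error at most $\eta$. The result is within $\rho2^{-b-1}$ of $p^*$. If it is less than $\rho/2$, then $p^*=0$ and we output $0$. Otherwise $p^*\ge\rho$, and the result has relative error at most $2^{-b}$. ∎

**Proof of Theorem 6.5.** In this proof $n$ denotes the number of vertices of a simple graph on $\{1,\dots,n\}$. Deciding whether it has a clique of size $c$ is $\mathsf W[1]$-hard, and under ETH it cannot be done in time $\varphi(c)\,n^{o(c)}$ [8]. We may assume that $2\le c\le n$, that the graph has an edge, and that $n$ exceeds a fixed constant. Put $\ell=4n^3$. All rates below are $1$.

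*Senders.* For each $i\in\{1,\dots,c\}$ there is a marked start place and an end place. For every vertex $a$, they are joined by a separate path with $a\ell$ transitions. A transition $e_i$ consumes the token from the end place. The choice of path selects a uniformly random vertex $a_i$, independently for each $i$.

*Tests.* A test for $(i,a)$ has three parts: an input place that is marked by $e_i$, an output place, and a private clock. The clock is a path with places $z_0,\dots,z_{(n+1)\ell}$, where $z_0$ is initially marked. For each $j$, a stop transition consumes the tokens of $z_j$ and of the input place. It marks the output place exactly if $|j-a\ell|<\ell/2$.

*Adjacency.* For each pair $i<i'$ there is a marked place $\mathit{free}_{ii'}$ and a place $\mathit{ok}_{ii'}$. For each ordered pair $(a,a')$ of adjacent vertices, add a fresh test for $(i,a)$ and a fresh test for $(i',a')$. Add a transition that consumes their two outputs and $\mathit{free}_{ii'}$, and marks $\mathit{ok}_{ii'}$.

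The set of all places $\mathit{ok}_{ii'}$ has reward $1$, and all other sets have reward $0$. The net is acyclic and has size $n^{O(1)}$. It is safe, because each test stops at most once and each place $\mathit{free}_{ii'}$ is consumed at most once.

*Treewidth.* Delete $e_1,\dots,e_c$. Each sender becomes a component of treewidth at most $2$, and the parts for different pairs $i<i'$ become disconnected from one another. In one such part, delete $\mathit{free}_{ii'}$ and $\mathit{ok}_{ii'}$. Every remaining component consists of two tests and one transition. It becomes a forest when its four input and output places are deleted. So the treewidth is at most $c+7$.

*Value.* Condition on $a_1,\dots,a_c$, and consider a test attached to sender $i$. From the firing of $e_i$ until the test stops, exactly one of its stop transitions is enabled. So the stopping time is a sum of $a_i\ell+2$ independent exponential variables, one of rate $n$ and the others of rate $1$. Until then, the clock follows an independent Poisson process of rate $1$, capped at $(n+1)\ell$.

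By Chernoff bounds, the following hold except with probability $e^{-\Omega(\ell/n)}=e^{-\Omega(n^2)}$:

- the stopping time is within $\ell/4$ of $a_i\ell$;
- at both times $a_i\ell\pm\ell/4$, the Poisson process differs from its mean by less than $\ell/4$.

In that case the clock stops at a position $j$ with $|j-a_i\ell|<\ell/2$. The test for $(i,a)$ then marks its output exactly if $a=a_i$.

There are at most $n^4$ tests. For large $n$, the probability that some test errs is therefore less than $n^{-n}/3\le n^{-c}/3$. If no test errs, all places $\mathit{ok}_{ii'}$ are eventually marked exactly if $a_1,\dots,a_c$ are pairwise adjacent.

So the value exceeds $\frac23n^{-c}$ if the graph has a clique of size $c$, and it is below $\frac13n^{-c}$ otherwise. The threshold $\frac12n^{-c}$ completes the reduction. ∎
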